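# Sharp Lower Bounds on the Rank of Rectified Network Hessian Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian rank of a neural network is often read as its effective number of parameters. Singh, Bachmann and Hofmann computed it for linear networks. For rectified networks they gave upper bounds, which they expected to be loose. We determine how far such bounds can be lowered. If a rectified network of depth $L$ uses $n$ affine pieces on its data, then its outer-product Hessian has rank $\Omega(\log n+(\log n)^2/L)$. This holds for all widths, all weights and all data distributions, including finite samples, and it is tight at every depth. We then find how many parameters a function of Hessian rank $R$ can require. For ReLU networks with $L\ge3$, generic weights and fully supported inputs, the worst case is $\exp\Theta\big(\sqrt{R\min(L,R)}\big)$. The same law governs the VC dimension. Thus rank limits the number of affine pieces just as a parameter count does, although it can understate the size of the network exponentially.

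## 1 Introduction

The Hessian of a neural network is highly degenerate, and its rank is a natural candidate for the number of parameters that matter. For linear networks this reading is justified. Singh, Bachmann and Hofmann [1, Corollary 4] show that the outer-product Hessian has rank $q(r+K-q)$, where $r$ is the input rank, $K$ the output dimension and $q$ the smallest dimension in the network. The same linear map can be written with at most twice that many parameters.

For rectified networks, [1] has only upper bounds, roughly the number of parameters minus the number of neurons (Theorem 9 and Fact 11 there). Its authors regard these as pessimistic, and they propose rank as a measure of overparameterization. This leads to the converse question: *how small can the Hessian rank be when the network does something complicated?*

Counting neurons does not answer it. The widths may exceed the rank by any amount, neurons may cancel, and the data may be arranged to create linear dependencies. *Our main result is a lower bound that holds in all these situations and is optimal up to a constant factor.*

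**Contributions.**

- Section 4: We prove that a network of depth $L$ and rank $R$ has at most $\min\{2^{R-1},e^{46\sqrt{LR}}\}$ affine pieces on its data, and that the exponent has the right order. We deduce a lower bound for the full loss Hessian at every point of training.
- Section 5: We determine the largest number of parameters needed to represent a function of rank $R$, up to constants in the exponent, at every depth $L\ge3$.
- Section 6: We give the corresponding law for the VC dimension, and a size bound for non-generic weights.

**Related work.** The rank of the outer-product Hessian is also studied under the name *functional dimension*. Grigsby et al. [2] bound it by the number of parameters minus the number of hidden neurons. Grillo and Montúfar [3] show that this value is attained whenever the input and hidden widths are at least two. They also construct minimal networks that retain extra redundancy, which is the closest precedent for Section 5. Karhadkar et al. [4] prove that the Jacobian has full rank for most activation patterns of mildly overparameterized networks. These results do not bound the rank from below at arbitrary weights.

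Grigsby and Lindsey [5] relate functional dimension to a local version of the pseudodimension. Bushnaq et al. [6] trace degeneracy to linear dependencies among activations and among backpropagated signals. Matveev et al. [7] observe experimentally that one-shot pruning retains more parameters than a Hessian-based count suggests.

The number of linear regions has been bounded in terms of the widths [8, 9]. To our knowledge, no bound in terms of the rank was known. Our constructions use the folding networks of [8], Yarotsky's approximation of the square [10], and the observation of [11] that neurons which are never active together create redundancy.

## 2 Setup and Formalism

**General notation.** The letters $c,C$ denote positive absolute constants. Functions are identified when they agree almost everywhere. For a space of functions $\mathcal U$, we write $\mathcal U|_Z$ for its restriction to a set $Z$, and $g\,\mathcal U=\{gu:u\in\mathcal U\}$.

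**Networks.** A fully connected network of depth $L$ on $\mathbb R^d$ computes
$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l)\ \ (l<L),\qquad F_\theta=z^L\in\mathbb R .$$
Here $\sigma(z)=z$ for $z>0$ and $\sigma(z)=\alpha z$ for $z\le 0$, with $\alpha\neq1$. This covers ReLU ($\alpha=0$) and Leaky-ReLU.

The *gate* of a hidden neuron is $a^l_i=\mathbb 1\{z^l_i>0\}$, and the list of all gates is the *pattern* of the input. Derivatives in $\theta$ are taken with the gates held fixed, as in backpropagation.

**Hessians.** The data $(x,y)$ have finite second moments, and $\mu$ is the law of $x$. It may be an empirical distribution. Following [1], the Hessian of the squared loss is $\mathbf H_{\mathcal L}=\mathbf H_o+\mathbf H_f$, where
$$\mathbf H_o=\mathbf E[\nabla_\theta F\,\nabla_\theta F^\top],\qquad \mathbf H_f=\mathbf E[(F-y)\nabla^2_\theta F].$$
At zero loss, $\mathbf H_{\mathcal L}=\mathbf H_o$. By the *rank of a network* we mean $\operatorname{rk}(\mathbf H_o)$.

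## 3 Hessian Maps of Rectified DNNs

The backward signals are
$$\delta^L=1,\qquad \beta^l=(W^{l+1})^\top\delta^{l+1},\qquad \delta^l_i=\big(\alpha+(1-\alpha)a^l_i\big)\beta^l_i. \tag{1}$$
Let $\mathcal U^l$ be the span of the constant function and the coordinates of $h^{l-1}$. The matrix $\mathbf H_o$ is the Gram matrix in $L^2(\mu)$ of the partial derivatives of $F$. Hence
$$\operatorname{rk}(\mathbf H_o)=\dim\mathcal V,\qquad \mathcal V:=\sum_{l=1}^{L}\sum_i\delta^l_i\,\mathcal U^l. \tag{2}$$
In particular $1\in\mathcal V$.

Let $n=n(\theta,\mu)$ be the number of values that $\delta=(\delta^1,\dots,\delta^L)$ takes with positive probability. On the inputs with a given pattern, the network equals the affine map
$$x\mapsto (\delta^1)^\top W^1x+\sum_{l}(\delta^l)^\top b^l. \tag{3}$$
So the network uses at most $n$ distinct affine pieces on its data. We will bound $n$ itself.

## 4 Main result: Lower bound on the Hessian rank

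Omitted proofs are in the Supplementary Material.

### 4.1 Analytical tool

By (2), the rank is the dimension of a space of products of gates and features. The gates are themselves signs of linear combinations of those features. The following lemma shows that such products cannot span a small space if the gates take many values.

**Lemma 1.** *Let $\mathcal U$ be a finite-dimensional space of functions on a measure space, with $1\in\mathcal U$. Let $z_1,\dots,z_m\in\mathcal U$ and $c_1,\dots,c_m\in\{0,1\}$, and put $a_j=\mathbb 1\{z_j>0\}$. Suppose that, for an integer $r\ge1$,*
$$\dim\sum_{j=1}^m(a_j-c_j)\,\mathcal U\le r .$$
*Then $(a_1,\dots,a_m)$ takes at most $e^{44\sqrt r}$ values on sets of positive measure.*

The bound depends on neither $m$ nor $\dim\mathcal U$. To see the idea, take a set on which the features have dimension $k$, and split it with a gate. Either one side loses a constant fraction of this dimension, or the gate adds more than $k/2$ dimensions to the product space. Fewer than $2r/k$ gates can do the latter. That many hyperplanes in dimension $k$ produce $e^{O(\sqrt r)}$ patterns, and the exponent decays geometrically as $k$ moves through the scales away from $\sqrt r$.

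### 4.2 Rank of the outer-product Hessian

> **Theorem 2.** *For every architecture of depth $L$, every $\theta$ and every $\mu$,*
> $$\operatorname{rk}(\mathbf H_o)\ \ge\ \max\Big\{1+\log_2n,\ \frac{(\ln n)^2}{46^2\,L}\Big\}.$$

The proof fixes the backward signals one layer at a time, starting from the output. Each step restricts the inputs and removes some dimensions from $\mathcal V$. Lemma 1 bounds the number of choices at that step by the dimensions removed, so no dimension is charged to two layers.

From now on, write
$$\Lambda(R,L):=\sqrt{R\min(L,R)} .$$
Theorem 2 says that rank at most $R$ forces $n\le e^{46\Lambda(R,L)}$. Standard folding networks show that this is tight.

**Proposition 3.** *For all $L\ge2$ and $R\ge126$, some ReLU network of depth at most $L$, with at most $R$ parameters, has at least $e^{c\Lambda(R,L)}$ distinct affine pieces on the unit cube.*

**Interpretation.** A network of rank $R$ may have arbitrarily many parameters. Nevertheless, up to the constant in the exponent, it has no more affine pieces than the best network of that depth with $R$ parameters.

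**Remark.** The bound on affine pieces extends to $K$ outputs. A generic linear combination of the outputs keeps distinct pieces distinct, and it does not increase the rank.

### 4.3 Overall bound on the Hessian rank

**Corollary 4.** *For every $\theta$ and every data distribution, $\operatorname{rk}(\mathbf H_{\mathcal L})\ge\big(\ln n/(46L)\big)^2$.*

*Proof.* With the gates fixed, $F$ is affine in the parameters of any one layer. So $\mathbf H_{\mathcal L}$ and $\mathbf H_o$ have the same $L$ diagonal blocks, as in [1]. By (2), one of these blocks has rank at least $\operatorname{rk}(\mathbf H_o)/L$. Apply Theorem 2. ∎

## 5 Rank as an effective number of parameters

In the rest of the paper, $\sigma$ is ReLU. Let $\operatorname{size}(F)$ be the least number of non-zero weights and biases in a ReLU network, of any depth and widths, that computes $F$ on $\mathbb R^d$.

**Assumption A1 (Full support).** The law $\mu$ has a density that is positive everywhere, as a Gaussian does.

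**Assumption A2 (No cancellation).** For every pattern and every hidden neuron $(l,i)$, we have $\beta^l_i\ne0$ provided that each hidden layer above $l$ has an active neuron.

Each such $\beta^l_i$ is a non-zero polynomial in the weights, so A2 holds for almost every $\theta$.

> **Theorem 5.** *Let $L\ge3$, and let $R$ exceed an absolute constant.*
>
> *(a) Under A1 and A2, every network of depth at most $L$ and rank at most $R$ satisfies $\operatorname{size}(F_\theta)\le e^{C\Lambda(R,L)}$.*
>
> *(b) There are an architecture of depth at most $L$ and a non-empty open set of parameters $\theta$ with two properties. First, $\mathbf H_o$, $\mathbf H_f$ and $\mathbf H_{\mathcal L}$ have rank at most $R$ for every data distribution. Second, every function within $1/4$ of $F_\theta$ on $[0,1]^d$ has size at least $e^{c\Lambda(R,L)}$.*

Equivalently, under A1 and A2, a function that needs $s$ parameters has rank
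$$\Omega\big(\log s+(\log s)^2/L\big),$$
and this order is attained. In this sense the bounds of [1] can be lowered from linear to polylogarithmic on some networks that have no small equivalent, and never further. Since the set in (b) is open, almost all of its points satisfy both A2 and the maximal-rank assumption of [1].

Part (a) needs an additional argument because Theorem 2 does not count the regions on which the network is constant. We show that a function can be rebuilt from its non-constant regions alone. Part (b) hides information in the constant regions: a small network produces exponentially many bumps, and further neurons delete any subset of them without entering the Hessian.

## 6 Further results

### 6.1 Capacity at a given rank

An architecture of depth $L$ with $R$ parameters has VC dimension $O(RL\log R)$ [12]. With rank in place of the parameter count, the law is different.

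**Corollary 6.** *Let $L,R$ be as in Theorem 5. Consider the classifiers $\mathbb 1\{F_\theta>1/2\}$ on $\mathbb R^d$ given by networks of depth at most $L$ that satisfy A2 and have rank at most $R$ for standard Gaussian inputs. The VC dimension of this class, maximized over $d$, is $e^{\Theta(\Lambda(R,L))}$.*

### 6.2 Weights with cancellation

Without A2, we obtain a slightly weaker size bound.

**Proposition 7.** *Under A1 alone, every network of depth $L$ and rank $R$ satisfies*
$$\ln\max\{1,\operatorname{size}(F_\theta)\}\le C\min\{R,\ L\sqrt R\,\ln(R+1)\}.$$

This matches Theorem 5(b) when $L\ge R$. At fixed depth it matches up to a logarithmic factor in the exponent.

## 7 Conclusion

**Summary.** A single quantity, $\sqrt{R\min(L,R)}$, describes what Hessian rank $R$ permits at depth $L$. It is the order of the logarithm of the largest number of affine pieces, with no assumption on the weights or the data. For $L\ge3$, under A1 and A2, it is also the order of the logarithm of the largest size and of the VC dimension.

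**Discussion.** *(i) Overparameterization:* Rank behaves like a parameter count for the number of pieces, but not for compression or worst-case generalization. A useful generalization bound based on rank needs further information, for instance about the training algorithm. Our examples do not show that training finds such networks.

*(ii) Open questions:* We do not know whether A2 can be removed from Theorem 5(a) without loss. We have not optimized the constant $46$. Finally, our bounds concern exact rank, and a version for numerical rank would have to weight the pieces by their probability.

# Supplementary Material

## S1 Tools for the analysis

### S1.1 Counting patterns

By Sauer's lemma [13], a family of subsets of an $m$-element set with VC dimension at most $k$ has at most
$$\sum_{i\le k}\binom mi\le\lambda^{-k}(1+\lambda)^m\qquad(0<\lambda\le1) \tag{4}$$
members. This applies to the patterns $(\mathbb 1\{w_j^\top u>0\})_{j\le m}$ as $u$ ranges over a vector space of dimension at most $k$.

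### S1.2 Proof of Lemma 1

Write $g_j=a_j-c_j$. A *cell of level $j$* is a level set of $(a_1,\dots,a_j)$ that has positive measure. The cells form a tree, and we must count its leaves, the cells of level $m$.

Gate $j$ *splits* a cell of level $j-1$ if that cell has two children. Otherwise the only child coincides with its parent. Put $k(X)=\dim\mathcal U|_X$. This is at least $1$, and it does not increase down the tree. Define
$$\mathcal A_j=\mathcal U+\sum_{i\le j}g_i\,\mathcal U,\qquad t_j=\dim\mathcal A_j-\dim\mathcal A_{j-1},\qquad\text{so that}\quad\sum_jt_j\le r.$$

**Step 1: three properties of splits.** Suppose gate $j$ splits $X$ into $X'$ and $X''$.

(i) *We have $t_j\ge k(X')+k(X'')-k(X)$.* The earlier gates are constant on $X$, so $\mathcal A_{j-1}|_X=\mathcal U|_X$. On the other hand, $\mathcal A_j|_X=\mathcal U|_{X'}\oplus\mathcal U|_{X''}$. Restriction cannot increase the dimension of the quotient $\mathcal A_j/\mathcal A_{j-1}$.

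(ii) *We have $\min\{k(X'),k(X'')\}\le r$.* On one of the two children $g_j$ is a non-zero constant, and $\dim g_j\mathcal U\le r$.

(iii) *A path from the root to a leaf contains at most $r$ splits.* Each splitting function $g_j$ is non-constant on a cell where all earlier ones are constant. So the splitting functions along a path are linearly independent. They lie in $\sum_jg_j\mathcal U$ because $1\in\mathcal U$.

**Step 2: a counting rule.** For real $\tau>0$, let $T(\tau)$ be the largest number of leaves below a cell with $k\le\tau$. Set $T(\tau)=1$ if there is no such cell.

Take a cell $X$ with $k(X)>\tau$. Its descendants with $k>\tau$, including $X$, form a subtree. Suppose this subtree has $B$ terminal nodes. Then
$$\#\{\text{leaves below }X\}\le B\,(r+1)\,T(\tau). \tag{5}$$
Indeed, every leaf below $X$ is either a terminal node or lies below a child that leaves the subtree, and children leave the subtree only at splits. Consider the path from $X$ to a terminal node, and apply (iii). If that node is a leaf, at most $r$ children leave along the path. Otherwise the node is itself split, and at most $(r-1)+2$ children leave. This proves (5).

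**Step 3: the recursion.** By (ii), the cells with $k>r$, if any, form a path. So (5) bounds the total number of leaves by $(r+1)T(r)$.

Now let $k(X)\le\kappa$ and take $\tau=3\kappa/4$. If a descendant of $X$ has two children with $k>\tau$, then (i) gives $t_j>\kappa/2$ for the splitting gate. Fewer than $2r/\kappa$ gates have this property, and any two terminal nodes of the subtree are separated by one of them.

On $X$, every $z_j$ is a linear form in the values of a basis of $\mathcal U|_X$, which has at most $\kappa$ elements. Thus (4) bounds the number of terminal nodes by $B(\kappa)$, where
$$\ln B(\kappa)=\min_{0<\lambda\le1}\Big\{\kappa\ln\frac1\lambda+\frac{2\lambda r}{\kappa}\Big\}.$$
It follows that
$$T(\kappa)\le B(\kappa)\,(r+1)\,T(3\kappa/4). \tag{6}$$
The case $k(X)\le3\kappa/4$ is covered trivially.

**Step 4: summing over scales.** Write $\kappa=\rho\sqrt r$. Choose $\lambda=1$ if $\rho\ge1$, and $\lambda=\rho^2$ if $\rho<1$. This gives
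$$\frac{\ln B(\kappa)}{\sqrt r}\le\begin{cases}2/\rho,&\rho\ge1,\\ 2\rho\ln(e/\rho)\le3\sqrt\rho,&\rho<1.\end{cases}$$
Apply (6) at $\kappa=r(3/4)^i$ until $\kappa<1$, where $T=1$. The terms $\ln B(\kappa)$ sum to at most
$$\Big(\frac2{1-3/4}+\frac3{1-\sqrt{3/4}}\Big)\sqrt r\le31\sqrt r .$$
There are at most $1+3.5\ln r$ steps. Including the initial factor, the factors $r+1$ contribute at most
$$(2+3.5\ln r)\ln(r+1)\le13\sqrt r$$
to the logarithm. Here we used $\ln(r+1)\le\sqrt r$ and $\ln^2(r+1)\le16e^{-2}\sqrt{2r}$. The total is at most $44\sqrt r$. ∎

## S2 Proof of Theorem 2

Let $R=\dim\mathcal V$. Arrange the $n$ values of $\delta$ in a tree by revealing $\delta^{L-1},\delta^{L-2},\dots,\delta^1$ in this order. Descend from the root, always moving to a child with the most leaves below it. This gives sets of positive probability
$$\mathbb R^d=Z_L\supseteq Z_{L-1}\supseteq\dots\supseteq Z_1,$$
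where $Z_l$ is the set on which $\delta^l,\dots,\delta^L$ take the chosen values.

Let $n_l$ be the number of values that $\delta^l$ takes with positive probability on $Z_{l+1}$. By the choice of path, $n\le\prod_{l<L}n_l$. Let
$$\mathcal K_l=\{v\in\mathcal V|_{Z_{l+1}}:v=0\text{ on }Z_l\},\qquad r_l=\dim\mathcal K_l=\dim\mathcal V|_{Z_{l+1}}-\dim\mathcal V|_{Z_l}.$$
Since $1\in\mathcal V$, telescoping gives $\sum_lr_l\le R-1$.

Fix $l$ and work on $Z_{l+1}$. By (1), the vector $\beta^l$ is constant there. Let $I=\{i:\beta^l_i\ne0\}$. The values of $\delta^l$ correspond bijectively to those of $(a_i^l)_{i\in I}$. Let $a^*$ be the value of the latter on $Z_l$. Dividing by $\beta^l_i$ in (1) and using (2), we get
$$\big(\alpha+(1-\alpha)a^l_i\big)\,\mathcal U^l\subseteq\mathcal V|_{Z_{l+1}}\qquad(i\in I). \tag{7}$$

**First bound.** By (7) and $1\in\mathcal V$, the functions $a^l_i-a_i^*$ with $i\in I$ lie in $\mathcal K_l$. At most $r_l$ of them therefore determine all the others linearly. Hence $n_l\le2^{r_l}$, and $n\le2^{R-1}$.

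**Second bound.** If $r_l=0$, then $n_l=1$. So assume $r_l\ge1$. For $i,i'\in I$ with $a_i^*=a_{i'}^*$, subtracting in (7) gives
$$(a^l_i-a^l_{i'})\,\mathcal U^l\subseteq\mathcal K_l .$$
Choose one reference index $i'$ for each of the at most two bit values occurring in $a^*$. The reference gates divide $Z_{l+1}$ into at most four parts.

On each part the reference gates are constant. So there are $c_i\in\{0,1\}$ such that, on that part,
$$\dim\sum_{i\in I}(a^l_i-c_i)\,\mathcal U^l\le r_l.$$
Since $z^l_i\in\mathcal U^l$, Lemma 1 gives $n_l\le4e^{44\sqrt{r_l}}\le e^{46\sqrt{r_l}}$. By the Cauchy–Schwarz inequality,
$$\ln n\le46\sum_l\sqrt{r_l}\le46\sqrt{LR}.\qquad∎$$

## S3 From regions to networks

### S3.1 Constant regions need not be counted

Chen et al. [14] represent a function with a number of neurons quadratic in its number of convex regions. We need a version that counts only the non-constant regions.

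**Lemma 8.** *Let $F$ be continuous on $\mathbb R^d$ and affine on each tile of a finite tiling by full-dimensional closed convex polyhedra. If $F$ is non-constant on at most $\nu\ge1$ tiles, then $\operatorname{size}(F)\le Cd^2\nu^2$.*

*Proof.* Let $P$ be a tile on which $F$ is non-constant. Each facet of $P$ meets some other tile in dimension $d-1$. A given tile does so for at most one facet, because a hyperplane separates it from $P$. If that tile is constant, then $F$ is constant on the facet, so the facet is normal to $\nabla F|_P$. At most two facets are of this kind. Hence $P$ has at most $\nu+1$ facets.

Choose linear coordinates $\xi_1,\dots,\xi_d$ whose axes are parallel to no facet of any tile. Travel from $0$ to $\xi$, changing one coordinate at a time. The $i$-th leg lies on the line $u\mapsto(\xi_1,\dots,\xi_{i-1},u,0,\dots,0)$, which meets the boundaries of the tiles in finitely many points.

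On this line the interior of $P$ is given by $u_-<u<u_+$. Here $u_-$ is a maximum and $u_+$ a minimum of at most $\nu+1$ affine functions of $\xi$, with the usual conventions for empty lists. The signed length of the leg inside $P$ is
$$\ell_{i,P}=\sigma\big(\min\{\xi_i,u_+\}-\max\{0,u_-\}\big)-\sigma\big(\min\{0,u_+\}-\max\{\xi_i,u_-\}\big).$$
Integrating along the path gives
$$F(\xi)=F(0)+\sum_{i=1}^d\ \sum_{P\text{ non-constant}}(\partial_iF|_P)\,\ell_{i,P}(\xi).$$

Compute each maximum or minimum by a binary tree, using $\max(a,b)=\sigma(a-b)+\sigma(b)-\sigma(-b)$. Repeating arguments makes all trees equally deep. Each tree has $O(d\nu)$ non-zero parameters, and there are $O(d\nu)$ trees. ∎

### S3.2 Proof of Theorem 5(a)

The inputs with a given pattern form a convex set defined by finitely many affine inequalities. Call it a *region* if it has non-empty interior. The closures of the regions tile $\mathbb R^d$, and under A1 every region has positive probability.

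We may assume that $F_\theta$ is non-constant. Then some $\delta^1_i$ is non-zero on a region, so (2) gives $d+1\le R$.

If some hidden layer is entirely inactive on a region, then $F_\theta$ is constant there. On any other region, A2 gives $a_i^l=\mathbb 1\{\delta^l_i\ne0\}$, so $\delta$ determines the region. Hence at most $n$ regions are non-constant. By Lemma 8 and Theorem 2,
$$\operatorname{size}(F_\theta)\le CR^2n^2\le e^{C'\Lambda(R,L)}.\qquad∎$$

## S4 Constructions

### S4.1 Folding, and the proof of Proposition 3

Let $\phi(u)=1-|2u-1|$ on $\mathbb R$, with iterates $\phi^j$. For $t\ge0$, put $\Gamma=2^{-t}\mathbb Z\cap[0,1]$ and
$$Q_t(x)=\sum_{i=1}^d\Big(x_i-\sum_{j=1}^t4^{-j}\phi^j(x_i)\Big).$$
On $[0,1]$, the $i$-th summand is the piecewise linear interpolant of $x_i^2$ at $\Gamma$ [10]. So $Q_t(v)=\|v\|_2^2$ for $v\in\Gamma^d$, and $Q_t$ has $2^{td}$ distinct gradients on the cube.

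For $j=1,\dots,t$, let hidden layer $j$ consist of the neurons
$$\sigma\big(\pm(2\phi^{j-1}(x_i)-1)\big),\qquad\sigma(\pm x_i),\qquad\sigma(\pm Q_{j-1}(x)).$$
The quantities $\phi^j(x_i)$, $x_i$ and $Q_j(x)$ are affine in the outputs of this layer, so the construction can be iterated. The width is $4d+2\le6d$.

A fully connected network of depth $L'$ and widths at most $6d$ has at most $42L'd^2$ parameters. In both constructions we choose
$$L'=\min\{L,\lfloor R/42\rfloor\},\qquad d=\big\lfloor\sqrt{R/(42L')}\big\rfloor. \tag{8}$$
Then $42L'd^2\le R$ and $L'd\ge c\Lambda(R,L)$. Taking $t=L'-1$ and output $Q_t$ proves Proposition 3. ∎

### S4.2 Proof of Theorem 5(b)

Use (8) with $t=L'-3$. The grid $\Gamma^d$ has
$$N=(2^t+1)^d\ge2^{(t+1)d/2}\ge e^{c\Lambda(R,L)}$$
points.

**The network.** For $v\in\Gamma^d$, let
$$D_v(x)=4^t\big(Q_t(x)-2v^\top x+\|v\|_2^2\big).$$
Then $D_v(v)=0$, and $D_v(v')\ge1$ at every other grid point $v'$. Let $O_v$ be the closed $\ell_1$-ball of radius $\eta$ about $v$. Choose $\eta>0$ so small that $D_v\le1/4$ on $O_v$ and $D_v\ge3/4$ on $O_{v'}$, for all $v\ne v'$. For $A\subseteq\Gamma^d$, define
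$$F_A(x)=\sigma\Big(1-\frac2\eta\operatorname{dist}_1(x,\Gamma^d)-2\sum_{v\notin A}\sigma\big(2-4D_v(x)\big)\Big).$$
Call the neurons in the sum *selectors*.

For all real $u$, we have $\operatorname{dist}(u,\Gamma)=2^{-t}\psi(\phi^t(u))$, where
$$\psi(u)=\operatorname{dist}(u,\{0,1\})=|u|+|u-1|-|u-\tfrac12|-\tfrac12 .$$
So $F_A$ is computed by the $t$ folding layers, a layer with $6d$ neurons and the selectors, a layer with one neuron, and the output. The depth is $L'$. At most $42L'd^2\le R$ parameters are not attached to a selector. Let $\theta_A$ be the parameter vector.

**The rank.** Put $O_A=\bigcup_{v\in A}O_v$. At $\theta_A$ the following hold.

1. On the bounded set $O_A$, every selector has pre-activation at most $-1$.
2. Outside $O_A$, the last hidden neuron has pre-activation at most $-1$. On $O_v$ with $v\notin A$ this is due to the selector of $v$, and elsewhere it is due to the distance term. That term grows linearly, so the pre-activation is in fact at most $-\gamma(1+\|x\|)$ for some $\gamma>0$.

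In particular, $F_A(v)=\mathbb 1\{v\in A\}$ on the grid.

Changing the parameters by at most $\varepsilon\le1$ changes each pre-activation by $O(\varepsilon)(1+\|x\|)$, with a constant depending on $\theta_A$. Hence $\theta_A$ has an open neighbourhood $\Theta_A$ in which, for every input, either all selectors are inactive or the last hidden neuron is inactive.

In both cases, once the gates are fixed, the output involves no parameter attached to a selector. All three Hessians are therefore supported on at most $R$ rows and columns. Shrink $\Theta_A$ so that also $|F_\theta-F_A|<1/4$ on the cube.

**The size.** We first show that the functions of size at most $s$ on $\mathbb R^d$, thresholded at $1/2$, have VC dimension at most $C(s+d)^2$.

After unused neurons are deleted, such a network has at most $s$ hidden neurons and $s$ edges. It therefore has one of $J\le(s+d+2)^{Cs}$ wirings. A fixed feedforward ReLU architecture with $w$ parameters and $u$ units has VC dimension $O(wu)$ [12], so each wiring has VC dimension at most $k=Cs^2$. If the union shatters $m$ points, then (4) with $\lambda=1/2$ gives
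$$2^m\le J\,2^k(3/2)^m.$$
This proves the claim.

Suppose that for every $A$, some $\theta\in\Theta_A$ has a $1/4$-approximation on the cube of size at most $s$. These approximations shatter $\Gamma^d$, so $s\ge c\sqrt N-d$. Since $d\le\log_2N$, this is at least $e^{c\Lambda(R,L)}$ for large $R$. After decreasing $c$, some $\Theta_A$ therefore has both required properties. ∎

### S4.3 Proof of Corollary 6

For each $A$, choose a point of $\Theta_A$ that satisfies A2. The resulting classifiers shatter $\Gamma^d$, which gives the lower bound.

For the upper bound, the class contains only constants if $d\ge R$, by Section S3.2. Otherwise, combine Theorem 5(a) with the bound $C(s+d)^2$ just proved. ∎

## S5 Proof of Proposition 7

Assume that $F_\theta$ is non-constant, so that $d<R$.

**Reducing the dimension.** Let $E$ be the span of the gradients $(W^1)^\top\delta^1$ over all regions, and let $k=\dim E$. Let $m$ be the dimension of the span of the functions $\delta_i^1$. Then $k\le\min(d,m)$. These functions are constant on each region, so their products with the coordinates of $x$ span $md$ dimensions. By (2), $md\le R$, and hence $k\le\sqrt R$.

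The function $F_\theta$ is invariant under translations in $E^\perp$. Choose $x_0$ outside all facet hyperplanes of the regions. The regions whose interiors meet the slice $x_0+E$ induce a tiling of it. Extending these tiles along $E^\perp$ gives a tiling of $\mathbb R^d$ to which Lemma 8 applies. It therefore suffices to count the non-constant regions that meet the slice.

**Regions with a common backward signal.** Fix a value of $\delta$ for which (3) is non-constant, and let $Z$ be the union of the regions with this value. Then $\delta^1\ne0$, and hence $\delta^l\ne0$ for all $l$. By (2), the functions
$$1,\ x,\ h^1,\ \dots,\ h^{L-1}$$
span at most $R$ dimensions on $Z$. List their coordinates in this order. Call a neuron *new* if its output on $Z$ is not a linear combination of earlier entries. At most $R$ neurons are new.

Suppose two regions in $Z$ have the same gates on all new neurons up to layer $l$. By induction along the list, every output up to layer $l$ is given by the same affine function on both regions. For a new neuron this follows from its gate. For any other neuron it follows from its linear relation, which holds identically on each region.

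All gates up to layer $l$ then agree. Indeed, the identity $h=az$ determines $a$ unless $z\equiv0$, and in that case $a=0$.

Consequently $Z$ contains at most $2^R$ regions. Moreover, once the gates below layer $l$ are fixed, the pre-activations in layer $l$ are affine on the slice. By Sauer's lemma, the new neurons of that layer have at most $(R+1)^{k+1}$ patterns there. So at most $(R+1)^{(k+1)L}$ regions in $Z$ meet the slice.

**Conclusion.** Multiplying by the bound on $n$ from Theorem 2, the number of non-constant regions that meet the slice is at most
$$\min\Big\{4^R,\ e^{46\sqrt{LR}}\,(R+1)^{(\sqrt R+1)L}\Big\}.$$
Lemma 8 completes the proof. ∎
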